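\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\epsilon}}
\newcommand{\F}{{\mathscr F}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Ft}{{\mathbb F}_2}
\newcommand{\cc}{{\mathfrak c}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{PAC learnability versus DS dimension: a class of continuous functions whose learnability is independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PAC learnability is characterized by the DS dimension in multiclass classification, and by the one-inclusion graph dimension in noise-free regression. We show that on standard Borel domains both characterizations are independent of ZFC, even for classes satisfying the customary measurability assumptions. Under Martin's Axiom they hold for every class of Borel functions, as Pestov proved for the VC dimension. On the other hand, we construct an explicit $\sigma$-compact class of continuous real functions on the Cantor set, of finite DS dimension, which under Freiling's axiom of symmetry cannot be learned by any rule, even if the distribution is known to be uniform. The learnability of this one class, in the ordinary improper PAC model, can therefore be neither proved nor refuted.
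\end{abstract}

\section{Introduction}

Several central results on learning with infinitely many labels can be gathered into one statement.

\begin{theorem}[\cite{DS,BCDMY,AHKKV,compact}]
\label{th:known}
Let $\F$ be a class of functions from a countable domain to $[0,1]$, considered with the zero-one loss (respectively, the absolute loss). The following conditions are equivalent:
\begin{enumerate}
\item $\F$ is distribution-free PAC learnable;
\item the leave-one-out error $\tau_n(\F)$ of the finite projections of $\F$ tends to zero;
\item the DS dimension of $\F$ is finite (respectively, its one-inclusion graph dimension is finite at every scale).
\end{enumerate}
\end{theorem}
\smallskip

The restriction on the domain does not appear in the usual formulations. Measurability is either left aside, or disposed of by assuming, as in \cite{AHKKV}, that the class is admissible in the sense of Dudley \cite{dudley} or Pollard \cite{pollard}. The equivalence of (2) and (3) is finite combinatorics, and (1)$\Rightarrow$(2) only involves finitely supported measures. Thus the step at issue is (2)$\Rightarrow$(1).

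The binary case gives good reasons to trust this step. There, admissibility is enough. The counter-examples to consistent learnability, built under the Continuum Hypothesis (CH) in \cite{DD,BEHW} and recently in ZFC in \cite{CFR}, are not admissible. Moreover, Pestov \cite{pestov} showed that under Martin's Axiom (MA) finite VC dimension implies PAC learnability with no regularity assumption on the class as a whole. He asked how much of this survives in ZFC. In the binary theory, that question only concerns pathological classes.

We show that with real-valued labels it arises for very regular classes, and that additional axioms cannot be avoided. First, Pestov's theorem has a counterpart for every bounded metric loss.

\begin{theorem}
\label{th:ma}
Assume MA. A class $\F$ of Borel maps between standard Borel spaces is distribution-free PAC learnable with regard to a bounded Borel metric loss if and only if $\tau_n(\F)\to 0$.
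\end{theorem}
\smallskip

Hence, under MA, Theorem \ref{th:known} holds for all classes of Borel functions on standard Borel domains. Our main result says that this is not provable in ZFC even for admissible classes. It uses Freiling's axiom of symmetry for null sets \cite{freiling}, which is consistent with ZFC. Let $K\subseteq[0,1]$ be the ternary Cantor set and $\lambda$ its uniform (coin-tossing) measure.

\begin{theorem}
\label{th:main}
There is an explicitly defined class $\F$ of continuous functions $K\to[0,1]$, $\sigma$-compact in the uniform norm and of DS dimension at most $15$, with the following properties.
\begin{enumerate}
\item Under MA, $\F$ is distribution-free PAC learnable for the zero-one loss, and hence for the absolute loss.
\item Under Freiling's axiom, $\F$ is not PAC learnable for either loss, even under the single distribution $\lambda$.
\end{enumerate}
Consequently, if ZFC is consistent, the PAC learnability of $\F$ is independent of ZFC.
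\end{theorem}
\smallskip

The class is image admissible Souslin and universally separable, and it is defined by a recursion on binary digits. The rule in (1) satisfies the measurability condition of \cite{pestov}, while (2) applies to all rules, measurable or not. Together, the two theorems show that the characterization of multiclass learnability by Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY}, and that of realizable regression by Attias, Hanneke, Kalavasis, Karbasi and Velegkas \cite{AHKKV}, are independent of ZFC for admissible classes with labels in $[0,1]$.

The first learning problem independent of ZFC was found by Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{EMX}. Later examples include bandit learning \cite{HY}, proper multiclass learning \cite{proper}, and deterministic proper learning from positive examples \cite{BMM}. These results either leave the supervised PAC model or restrict the output of the learner, and they turn on the cardinality of the domain. For improper supervised learning with discrete distributions, the compactness theorem of Asilis, Devic, Dughmi, Sharan and Teng \cite{compact} excludes such a mechanism. Our example turns instead on the Fubini theorem for non-measurable functions.

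After fixing the setting, we construct $\F$ as a union of two families $\{f^0_u\}$ and $\{f^1_v\}$, each of DS dimension one. For every $n$, one can choose random $u$, $v$ and a random $n$-sample $\sigma$ which are \emph{pairwise independent}, so that $f^0_u$ and $f^1_v$ are far apart and yet agree on $\sigma$ with high probability. A successful learner would have to give most such samples to $u$ when $u$ is fixed, and to $v$ when $v$ is fixed. Freiling's axiom forbids this.

We then prove Theorem \ref{th:ma}. The use of a minimal well-ordering together with the Martin--Solovay theorem comes from \cite{pestov}. The rule used there, which returns the first consistent concept, depends on uniform convergence, and this is unavailable with infinitely many labels. We let one part of the sample select an initial segment of the class, and run a leave-one-out predictor for that segment on another part. The segment need not contain the target.

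\section{The setting}

The \emph{domain} $\Omega$ and the \emph{label space} $Y$ are standard Borel spaces. The \emph{loss} is a metric $\ell\leq 1$ on $Y$ which is Borel as a function on $Y^2$. The two main cases are $Y=[0,1]$ with the \emph{zero-one loss} (the discrete metric) and with the \emph{absolute loss} $\abs{y-y'}$. A \emph{class} is a non-empty set $\F$ of Borel maps $\Omega\to Y$. Its cardinality is at most $\cc=2^{\aleph_0}$. Borel probability measures are identified with their completions, and a set or a map is \emph{universally measurable} if it is measurable for all of them.

For $\sigma=(x_1,\ldots,x_n)\in\Omega^n$, write $f\vert\sigma$ for the labelled sample $(x_j,f(x_j))_{j\leq n}$. The subscript $-i$ means that the $i$-th entry of a tuple is deleted, and $[n]=\{1,\ldots,n\}$.

A \emph{learning rule} $\mathcal L$ assigns to every finite labelled sample a universally measurable map $\Omega\to Y$. This map need not belong to $\F$, since improper rules are indispensable in multiclass learning \cite{DS}. The \emph{error} of $\mathcal L$ for a target $f$ and a measure $\mu$ is
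\begin{equation}
\label{eq:error}
\sigma\mapsto\int_\Omega \ell\bigl({\mathcal L}(f\vert\sigma)(x),f(x)\bigr)\,d\mu(x).
\end{equation}
The rule is \emph{probably approximately correct} (PAC) under a family of measures $\mathcal P$ if for all $\e,\delta>0$ there is $s(\e,\delta)$ with the following property. Whenever $n\geq s(\e,\delta)$, $f\in\F$ and $\mu\in\mathcal P$, the samples $\sigma\in\Omega^n$ with error greater than $\e$ form a set of outer $\mu^{\otimes n}$-measure at most $\delta$. If such a rule exists, $\F$ is \emph{PAC learnable} under $\mathcal P$. The case where $\mathcal P$ contains all measures is called \emph{distribution-free}.

In \cite{pestov}, the function (\ref{eq:error}) is required to be $\mu^{\otimes n}$-measurable for all $f\in\F$, $\mu$ and $n$. The rule we construct under MA has this property, so our theorems are valid with or without the requirement.

A \emph{finite projection} of $\F$ of length $n$ is a non-empty finite set
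\[V\subseteq\{(f(x_1),\ldots,f(x_n))\colon f\in\F\},\]
where $x_1,\ldots,x_n\in\Omega$ need not be distinct. A \emph{predictor} is a tuple $p$ of maps $p_i\colon Y^{n-1}\to Y$, $i\in[n]$. Following \cite{HLW,compact}, put
\[\tau_n(\F)=\sup_V\,\inf_p\,\max_{y\in V}\,\frac1n\sum_{i=1}^n\ell\bigl(p_i(y_{-i}),y_i\bigr).\]

Two vectors are \emph{neighbours in direction $i$} if they differ in the $i$-th coordinate and nowhere else. The \emph{DS dimension} of $\F$ \cite{DS} is the supremum of the lengths of those finite projections $V$ in which every vector has a neighbour in every direction. For such a $V$, each $p_i$ is wrong on at least half of the vectors. So, for the zero-one loss,
\begin{equation}
\label{eq:ds}
\mbox{no such $V$ of length $n$ exists if }\tau_n(\F)<1/2.
\end{equation}

We include the standard proof of the easy half of Theorem \ref{th:ma}. It needs no additional axioms.

\begin{lemma}
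\label{l:necessary}
If $\F$ is distribution-free PAC learnable, then $\tau_n(\F)\to0$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal L$ be PAC and $k=s(\e,\e)$. To predict $y_i$, draw $k$ indices independently and uniformly from $[n]\setminus\{i\}$, apply $\mathcal L$ to the corresponding labelled points, and evaluate the result at $x_i$. Call this random label $Z_i$. Under the empirical measure of $x_1,\ldots,x_n$, the expected error of $\mathcal L$ is at most $2\e$, and the test index avoids the $k$ training indices with probability $(1-1/n)^k$. Therefore
\[\frac1n\sum_i{\mathbb E}\,\ell(Z_i,y_i)\leq 2\e(1-1/n)^{-k}.\]
Let $p_i(y_{-i})$ minimize ${\mathbb E}\,\ell(z,Z_i)$ among the finitely many values $z$ of $Z_i$. With $Z_i'$ an independent copy of $Z_i$,
\[\ell(p_i(y_{-i}),y_i)\leq{\mathbb E}\,\ell(Z_i',Z_i)+{\mathbb E}\,\ell(Z_i,y_i)\leq3\,{\mathbb E}\,\ell(Z_i,y_i).\]
Thus $\limsup_n\tau_n(\F)\leq6\e$.
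\end{IEEEproof}

\section{A class of continuous functions}
\label{s:example}

This Section is carried out in ZFC. As in an example of Bartlett, Long and Williamson \cite{BLW}, the leading digit of a label is the one that matters for the absolute loss, and the remaining digits carry side information.

Each new group of digits will have the task of breaking certain cycles in the graph of label pairs, in the way a double cover does. For this, two points must share a secret bit. Most pairs of points obtain one from overlapping random sets of keys, a device familiar from key predistribution \cite{EG}. The exceptional pairs receive separate keys. Each of our two families has its own separate keys, and imitates those of the other family with a one-time pad.

\begin{example}
\label{ex:main}
Fix $m\geq1$. We define finite sets $X_s$, $Y_s$, $\Theta_s$ for $s\geq0$. Let $X_0=\{0,1\}^m\times\Ft$ and $Y_0=\Ft$, and let $\Theta_0$ be the set of all maps $\{0,1\}^m\to\Ft$.

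For $s\geq1$ put $q=512(s+4)$. Let $\mathcal S$ be the family of all subsets of $[q]$, and let $H=\Ft^{\mathcal S}$. We suppress the dependence of $q,\mathcal S,H$ on $s$. Set
\[X_s={\mathcal S}^2\times H^2,\qquad Y_s={\mathcal S}\times H^2.\]
The set $\Theta_s$ consists of all tuples $(W,k_1,k_2,r_1,r_2)$ with $W\in\mathcal S$, $r_1,r_2\in H$ and $k_1,k_2\colon{\mathcal S}\to H$, subject to
\begin{equation}
\label{eq:keys}
k_1(S)(T)=k_2(T)(S)\quad\mbox{whenever }S\cap T=\emptyset.
\end{equation}

Write the elements of each $X_s$ and $Y_s$ as binary strings of fixed length, in the obvious way. This identifies $K\cong\{0,1\}^{\N}$ with $\prod_sX_s$, and $\lambda$ with the product of uniform measures. Let $\Theta=\prod_s\Theta_s$, with the product $\pi$ of uniform measures. Superscripts denote coordinates in these products.

A \emph{request of level $l\geq0$} is a quadruple $(a_1,b_1,a_2,b_2)$, where $a_1,a_2$ are distinct elements of $X_0\times\cdots\times X_l$ and $b_1,b_2\in Y_0\times\cdots\times Y_l$. List all requests as $R_1,R_2,\ldots$, by increasing level and lexicographically within each level. Then $R_s$ has level less than $s$.

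Given $e\in\{0,1\}$, $\theta\in\Theta$ and $x\in K$, we define $y^s\in Y_s$ recursively, so that it only depends on $e$ and on the coordinates $0,\ldots,s$ of $\theta$ and $x$. If $x^0=(t,\xi)$, put
\begin{equation}
\label{eq:first}
y^0=\theta^0(t)+e\xi.
\end{equation}

Now let $s\geq1$, $R_s=(a_1,b_1,a_2,b_2)$ and $\theta^s=(W,k_1,k_2,r_1,r_2)$. Put $\gamma=1$ if the part of the function already defined sends $a_1$ to $b_1$ and $a_2$ to $b_2$, and $\gamma=0$ otherwise. The bit $\gamma$ depends on $e$ and $\theta^0,\ldots,\theta^{s-1}$, but not on $x$. Let $W_1=W$. Let $W_2=W$ if $\gamma=0$ and $W_2=[q]\setminus W$ if $\gamma=1$. Let $\hat k_1=k_1$, and obtain $\hat k_2$ from $k_2$ by adding $\gamma$ to all entries.

If $x$ begins with neither $a_1$ nor $a_2$, put $y^s=(\emptyset,0,0)$. If $x$ begins with $a_i$ and $x^s=(S',S'',\eta_0,\eta_1)$, put $S=S'\cap S''$ and
\begin{equation}
\label{eq:digit}
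\begin{gathered}
y^s=(W_i\cap S,\ \zeta_0,\ \zeta_1),\\
\zeta_e=\hat k_i(S),\qquad \zeta_{1-e}=\eta_{1-e}+r_i.
\end{gathered}
\end{equation}

Finally, let $z_1z_2\ldots$ be the binary sequence consisting of $y^0$, then $m$ zeros, then a one, and then $y^1,y^2,\ldots$. Define
\[f^e_{m,\theta}(x)=\sum_{j\geq1}2z_j3^{-j}.\]
Let $\F^e$ consist of the functions $f^e_{m,\theta}$ for all $m$ and $\theta$, and let $\F=\F^0\cup\F^1$.
\end{example}
\smallskip

A single value $f^e_{m,\theta}(x)$ determines $m$ and all the digits $y^s$. For fixed $e$ and $m$, this value is jointly continuous in $(\theta,x)\in\Theta\times K$, and $\Theta$ is compact. Hence $\F$ is a $\sigma$-compact subset of $C(K)$.

By (\ref{eq:first}), the first digits of $f^0_{m,u}$ and $f^1_{m,v}$ differ on a set of measure exactly $1/2$. On that set the two values are at least $2/3-1/9$ apart, because the second digits agree. So
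\begin{equation}
\label{eq:far}
\int_K\abs{f^0_{m,u}-f^1_{m,v}}\,d\lambda\geq\frac5{18}>\frac14\quad\mbox{for all }u,v\in\Theta.
\end{equation}

\begin{lemma}
\label{l:forest}
Let $e\in\{0,1\}$ and $x_1,x_2\in K$. The bipartite graph on two copies of $[0,1]$ whose edges are the pairs $(f(x_1),f(x_2))$, $f\in\F^e$, has no cycles.
\end{lemma}

\begin{IEEEproof}
If $x_1=x_2$, the graph is a matching. Suppose $x_1\neq x_2$ and there is a cycle. All its vertices determine the same $m$. For each edge of the cycle choose a parameter $\theta$ realizing it.

Take $l$ so large that the digits $0,\ldots,l$ distinguish $x_1$ from $x_2$, and also distinguish any two vertices of the cycle lying on the same side. Single out one edge. Truncating $x_1$, $x_2$ and the ends of this edge gives a request of level $l$, say $R_s$. At stage $s$ we have $\gamma=1$ for the chosen edge and $\gamma=0$ for all other edges of the cycle.

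Let $S_i$ be the set $S'\cap S''$ read from $x_i^s$. We attach a bit $\phi_i(y)$ to each vertex $y$ on side $i$. If $S_1\cap S_2\neq\emptyset$, fix $j$ in the intersection, and let $\phi_i(y)$ indicate whether $j$ belongs to the first component of $y^s$. If $S_1\cap S_2=\emptyset$, let $\phi_i(y)=\zeta_e(S_{3-i})$, where $\zeta_e$ is read from $y^s$. By the definition of $W_2$ in the first case, and by (\ref{eq:keys}) in the second, every edge $(y,y')$ of the cycle satisfies
\[\phi_1(y)+\phi_2(y')=\gamma\quad\mbox{in }\Ft.\]
Add these equations. Every vertex occurs twice, so we get $0=1$.
\end{IEEEproof}

\begin{lemma}
\label{l:loo}
For the zero-one loss and $n\geq2$, one has $\tau_n(\F)<4/\lfloor n/2\rfloor$. In particular, the DS dimension of $\F$ is at most $15$.
\end{lemma}

\begin{IEEEproof}
We first claim that every finite projection $V$ of $\F^e$ contains a vector having neighbours in at most one direction.

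Otherwise, there is an infinite walk $y(0),y(1),\ldots$ in $V$ which moves from neighbour to neighbour and never uses the same direction twice in a row. Since $V$ is finite, some coordinate leaves a value and later returns to it. Choose a shortest interval $[t,t']$ on which some coordinate $i$ is non-constant and has the same value $a$ at both ends. By minimality, $y_i\neq a$ inside the interval, so the first and the last steps have direction $i$. The second step has a direction $j\neq i$, and so $y_j$ is non-constant on $[t+1,t'-1]$. By minimality again, the labels
\[b=y_j(t)=y_j(t+1),\qquad b'=y_j(t'-1)=y_j(t')\]
are different. In the graph of Lemma \ref{l:forest} for $x_i,x_j$, both $b$ and $b'$ are adjacent to $a$. The vectors $y(t+1),\ldots,y(t'-1)$ give a connected set of edges which joins $b$ to $b'$ and avoids $a$. This produces a cycle, and the claim follows.

Removing such vectors one by one, we order $V$ so that each vector has later neighbours in at most one direction. Predict $y_i$ using the last vector of $V$ that agrees with $y_{-i}$. This predictor makes at most one mistake on each $y\in V$.

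Now let $V=V^0\cup V^1$ be a finite projection of $\F$, where $V^e$ comes from $\F^e$. For every $e$ and $J\subseteq[n]$, fix a predictor with at most one mistake for the restriction $V^e\vert J$. Given $y\in V$, call $J$ \emph{good} if $y\vert J\in V^0\vert J$. Subsets of good sets are good, and if some set is not good, then $y\in V^1$.

Let $k=\lfloor n/2\rfloor$. To guess $y_i$, choose $j$ uniformly in $\{k,\ldots,2k-1\}$, and then a uniform $j$-element set $J\subseteq[n]\setminus\{i\}$. Use the predictor for $V^0\vert(J\cup\{i\})$ if $J$ is good, and the one for $V^1\vert(J\cup\{i\})$ if it is not.

Let $i$ be uniform as well, and let $g_j$ be the proportion of good sets among the $j$-element subsets of $[n]$. The probability that $J$ is good while $J\cup\{i\}$ is not equals
\[\frac1k\sum_{j=k}^{2k-1}(g_j-g_{j+1})\leq\frac1k.\]
Outside this event, the predictor used is determined by the set $J\cup\{i\}$, and it makes at most one mistake on the restriction of $y$ to that set. Since $i$ is a uniform element of the set, the guess is wrong with total probability at most $1/k+1/(k+1)$.

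Let $p_i(y_{-i})$ be a most likely value of the guess. When it is wrong, the random guess is wrong with probability at least $1/2$. Thus $\tau_n(\F)\leq2/k+2/(k+1)<4/k$. For $n\geq16$ we may apply (\ref{eq:ds}).
\end{IEEEproof}

Finite projections of $\F$ are therefore easy to learn. The next lemma describes a property that they do not detect.

\begin{lemma}
\label{l:coupling}
Let $2^m\geq10n^2$. There exist pairwise independent random variables $u,v\in\Theta$ and $\sigma\in K^n$, with laws $\pi$, $\pi$ and $\lambda^{\otimes n}$, such that
\[{\mathbb P}\bigl(f^0_{m,u}\vert\sigma=f^1_{m,v}\vert\sigma\bigr)\geq9/10.\]
\end{lemma}

\begin{IEEEproof}
We generate $u^s$, $v^s$ and $\sigma^s\in X_s^n$ for $s=0,1,\ldots$ in turn. At each stage, $u^s$ and $v^s$ are uniform, independent of each other and of the past. We will arrange that, conditionally on the past, both $(u^s,\sigma^s)$ and $(v^s,\sigma^s)$ are uniform on $\Theta_s\times X_s^n$. This yields the required laws and pairwise independence.

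A stage may \emph{fail}. At all later stages, $\sigma^s$ is then drawn uniformly and independently of everything else. As long as no stage has failed, the label digits of $f^0_{m,u}$ and $f^1_{m,v}$ produced so far will agree at all sample points.

\emph{Stage $0$.} Draw independent uniform $t_1,\ldots,t_n\in\{0,1\}^m$. The stage fails if two of them coincide, which has probability at most $1/20$. In that case draw fresh uniform bits $\xi_j$. Otherwise put
\[\xi_j=u^0(t_j)+v^0(t_j).\]
Let $\sigma^0=(t_j,\xi_j)_{j\leq n}$. In the absence of failure the first label digits agree, by (\ref{eq:first}). Given the $t_j$ and either one of $u^0,v^0$, the bits $\xi_j$ are independent and uniform.

\emph{Stage $s\geq1$.} Assume no earlier failure, and let $R_s=(a_1,b_1,a_2,b_2)$. Since the $t_j$ are distinct, at most one sample point begins with $a_1$, and at most one with $a_2$. Let $I\subseteq\{1,2\}$ be the set of those $i$ for which there is such a point. All other sample points receive fresh uniform digits, and both functions give them the label digit $(\emptyset,0,0)$. If $I=\emptyset$, the stage is complete.

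Suppose $I\neq\emptyset$. We mark the objects of Example \ref{ex:main} belonging to $f^0_{m,u}$ and $f^1_{m,v}$ by superscripts $u$ and $v$. For $i\in I$, put
\[E=[q]\setminus(W_i^u\bigtriangleup W_i^v).\]
This set does not depend on the choice of $i\in I$. Indeed, if $I=\{1,2\}$, then the two functions agree so far at both $a_1$ and $a_2$, and so $\gamma^u=\gamma^v$.

Draw four fresh independent uniform sets $T_1',T_1'',T_2',T_2''\in\mathcal S$, and put $T_i=T_i'\cap T_i''$. The stage fails if
\[T_1\cap T_2=\emptyset\quad\mbox{or}\quad\abs{T_1\cup T_2}>\abs E.\]
Choose a permutation $\Pi$ of $[q]$ uniformly among those that map $T_1\cup T_2$ into $E$, or among all permutations if the stage fails. Put $S_i=\Pi T_i$. For $i\in I$, the sample point beginning with $a_i$ receives the digit $(\Pi T_i',\Pi T_i'',\eta_{i,0},\eta_{i,1})$, where
\begin{equation}
\label{eq:eta}
\eta_{i,0}=\hat k_i^u(S_i)+r_i^v,\qquad\eta_{i,1}=\hat k_i^v(S_i)+r_i^u.
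\end{equation}
If the stage fails, fresh uniform vectors are used in place of (\ref{eq:eta}).

If the stage does not fail, then $S_i\subseteq E$. By (\ref{eq:digit}) and (\ref{eq:eta}), both functions produce at this point the same label digit,
\[\bigl(W_i^u\cap S_i,\ \hat k_i^u(S_i),\ \hat k_i^v(S_i)\bigr).\]

To check uniformity, condition on the past and on $u^s$. Then $E$ is a uniform element of $\mathcal S$, determined by $W^v$. Failure is decided by $\abs E$ and the four sets $T_i',T_i''$. Given these data, the law of $E$ is invariant under permutations of $[q]$, and so $\Pi$ is uniform among all permutations, whether or not the stage fails. It follows that the four sets $\Pi T_i',\Pi T_i''$ are independent and uniform.

Condition further on $W^v$, the four sets and $\Pi$, and suppose the stage does not fail. The tuple $(k_1^v,k_2^v,r_1^v,r_2^v)$ is still uniform subject to (\ref{eq:keys}). Those equations tie the entries of $k_1^v$ and $k_2^v$ in disjoint pairs. The only pair that could link the vector $k_1^v(S_1)$ to the vector $k_2^v(S_2)$ is the one indexed by $(S_1,S_2)$, and it is absent because $S_1\cap S_2\neq\emptyset$. Hence
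\[r_1^v,\quad r_2^v,\quad\hat k_1^v(S_1),\quad\hat k_2^v(S_2)\]
are independent and uniform in $H$, and so are the vectors (\ref{eq:eta}). In case of failure, the latter are uniform by construction. Thus $\sigma^s$ is uniform given the past and $u^s$. The same argument applies with $u$ and $v$ exchanged.

It remains to bound the probability of failure. We have $T_1\cap T_2=\emptyset$ with probability $(15/16)^q\leq\exp(-q/512)$. The difference $\abs{T_1\cup T_2}-\abs E$ is a sum of $q$ independent variables with values in $[-1,1]$ and mean $7/16-1/2=-1/16$. By Hoeffding's inequality, it is positive with probability at most $\exp(-q/512)$. So the probability that some stage fails is at most
\[\frac1{20}+\sum_{s\geq1}2\exp(-s-4)<\frac1{10},\]
as required.
\end{IEEEproof}

\section{Non-learnability under Freiling's axiom}

\emph{Freiling's axiom} of symmetry for null sets \cite{freiling} is the following statement: if a Lebesgue null set $F(a)$ is assigned to each $a\in[0,1]$, then there are $a,b\in[0,1]$ with $b\notin F(a)$ and $a\notin F(b)$. By the isomorphism theorem for measures, $[0,1]$ may be replaced with any standard Borel space carrying a non-atomic probability measure.

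The axiom holds after adding $\aleph_2$ random reals to a model of CH. In that model there is a non-null set $D$ of size $\aleph_1$, while $\aleph_1$ null sets never cover $[0,1]$ \cite[Section 7.6]{BJ}. One can therefore choose $b\notin\bigcup_{a\in D}F(a)$, and then $a\in D\setminus F(b)$.

The connection between this axiom and Fubini theorems for non-measurable functions is well known \cite{friedman,freiling,shipman,CL}. We need the following variant. The essential point is that the sets $B_\theta$ and $B'_\theta$ may depend on $\theta$ in an arbitrary way.

\begin{lemma}
\label{l:fubini}
Assume Freiling's axiom. Let $u,v,\sigma$ be pairwise independent, with laws $\pi$, $\pi$ and $\nu=\lambda^{\otimes n}$. Let $A\subseteq\Theta\times\Theta\times K^n$ be a Borel set containing $(u,v,\sigma)$ with probability $P>2\delta$. For each $\theta\in\Theta$, let $B_\theta,B'_\theta\subseteq K^n$ be Borel sets of $\nu$-measure at most $\delta$. Then some point $(u,v,\sigma)\in A$ satisfies $\sigma\notin B_u\cup B'_v$.
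\end{lemma}

\begin{IEEEproof}
Take a Borel version of the conditional law of $\sigma$ given $(u,v)$. By pairwise independence, for almost every $u$ its integral over $v$ agrees with $\nu$ on the countably many clopen sets, and hence equals $\nu$. The same holds with $u$ and $v$ exchanged. Let $\kappa_{u,v}$ be the restriction of this conditional law to the section $A_{u,v}$, and redefine $\kappa_{u,v}=0$ if $u$ or $v$ lies in the corresponding exceptional Borel null set. Then, for all $u$ and all $v$ respectively,
\[\int\kappa_{u,v}\,d\pi(v)\leq\nu,\qquad\int\kappa_{u,v}\,d\pi(u)\leq\nu.\]
The function $\rho(u)=\int\kappa_{u,v}(K^n)\,d\pi(v)$ is Borel and has integral $P$. Put
\[g(u,v)=\kappa_{u,v}(K^n\setminus B_u),\qquad h(u,v)=\kappa_{u,v}(B'_v).\]
For each $u$, the function $g(u,\cdot)$ is Borel, with integral at least $\rho(u)-\delta$. For each $v$, the function $h(\cdot,v)$ is Borel, with integral at most $\delta$. If the conclusion of the lemma is false, then $g\leq h$ everywhere.

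Let $\Sigma\subseteq\Theta^{\N}$ be the Borel set of sequences along which the averages of $\rho$ converge to $P$. It has full $\pi^{\otimes\N}$-measure. For ${\mathbf u},{\mathbf v}\in\Sigma$, put
\[g_N({\mathbf u},{\mathbf v})=\frac1{N^2}\sum_{i,j\leq N}g(u_i,v_j),\]
and define $h_N$ similarly.

For fixed $\mathbf u$, the function $g_N({\mathbf u},\cdot)$ is an average of $N$ independent $[0,1]$-valued random variables, each with mean at least $N^{-1}\sum_{i\leq N}\rho(u_i)-\delta$. Hoeffding's inequality and the Borel--Cantelli lemma give
\[\liminf_N g_N({\mathbf u},{\mathbf v})\geq P-\delta\]
for all $\mathbf v$ outside a null set $F_1({\mathbf u})$. In the same way, for fixed $\mathbf v$,
\[\limsup_N h_N({\mathbf u},{\mathbf v})\leq\delta\]
for all $\mathbf u$ outside a null set $F_2({\mathbf v})$. Freiling's axiom on $\Sigma$, applied to $F=F_1\cup F_2$, provides a pair for which both inequalities hold. Since $g_N\leq h_N$, we obtain $P\leq2\delta$, a contradiction.
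\end{IEEEproof}

\begin{theorem}[Assuming Freiling's axiom]
\label{th:negative}
Let $\F$ be the class of Example \ref{ex:main}. For every learning rule $\mathcal L$ and every $n$, there is $f\in\F$ such that the set
\[\Bigl\{\sigma\in K^n\colon\int_K\abs{{\mathcal L}(f\vert\sigma)-f}\,d\lambda>\frac18\Bigr\}\]
has outer $\lambda^{\otimes n}$-measure greater than $1/3$.
\end{theorem}

\begin{IEEEproof}
Suppose not, and fix $m$ with $2^m\geq10n^2$. Cover the displayed sets for $f^0_{m,\theta}$ and $f^1_{m,\theta}$ by Borel sets $B_\theta$ and $B'_\theta$ of measure at most $1/3$. Let $A$ be the closed set of all triples $(u,v,\sigma)$ with $f^0_{m,u}\vert\sigma=f^1_{m,v}\vert\sigma$. By Lemmas \ref{l:coupling} and \ref{l:fubini}, some triple in $A$ has $\sigma\notin B_u\cup B'_v$. The hypothesis returned on the common labelled sample is then within $1/8$ of both functions in $L^1(\lambda)$. This contradicts (\ref{eq:far}).
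\end{IEEEproof}

\section{Learnability under Martin's Axiom}

We return to arbitrary $\Omega$, $Y$, $\ell$ and $\F$. Martin's Axiom, which follows from CH and is also consistent with its negation, enters only through the following result.

\begin{theorem}[Martin--Solovay \cite{MS}]
\label{th:ms}
Assume MA. For every Borel probability measure on a standard Borel space, the union of fewer than $\cc$ measurable sets is measurable. Hence universally measurable sets are closed under unions and intersections of fewer than $\cc$ members.
\end{theorem}
\smallskip

As in \cite{pestov}, enumerate $\F=\{f_\beta\colon\beta<\abs{\F}\}$. Every index has fewer than $\cc$ predecessors.

The first step is to build a measurable leave-one-out rule for each initial segment. The combinatorial device, that of apportioning a loss budget to each function and following the function with the smallest budget, is due to Asilis et al.\ \cite{compact}. What we add is a choice of the budgets that depends measurably on the sample.

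\begin{lemma}
\label{l:segment}
Assume MA. For all $n\geq2$ and $\alpha<\abs{\F}$ there is a learning rule ${\mathcal L}_\alpha$ on samples of size $n-1$, insensitive to the order of the sample, with the following properties.
\begin{enumerate}
\item For every Borel $f\colon\Omega\to Y$, the map $\sigma\mapsto{\mathcal L}_\alpha(f\vert\sigma_{-n})(x_n)$ is universally measurable on $\Omega^n$.
\item For all $\beta\leq\alpha$ and $\sigma=(x_1,\ldots,x_n)$,
\[\frac1n\sum_{i=1}^n\ell\bigl({\mathcal L}_\alpha(f_\beta\vert\sigma_{-i})(x_i),f_\beta(x_i)\bigr)\leq2\tau_n(\F)+\frac4n.\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $C$ be the finite set of vectors in $\{0,1/n,\ldots,1\}^n$ whose coordinates have mean at most $\tau_n(\F)+2/n$. Fix a linear order on $C$. For $J\subseteq\alpha+1$, call a family $(c_\beta)_{\beta\in J}$ of elements of $C$ \emph{valid at $\sigma$} if
\[\ell\bigl(f_\beta(x_i),f_{\beta'}(x_i)\bigr)\leq c_\beta(i)+c_{\beta'}(i)\]
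whenever $\beta,\beta'\in J$ and $f_\beta\vert\sigma_{-i}=f_{\beta'}\vert\sigma_{-i}$.

If $J$ is finite, a valid family exists. Take a predictor for the corresponding finite projection whose mean loss on each vector is at most $\tau_n(\F)+1/n$. Let $c_\beta(i)$ be its loss on $f_\beta$ at position $i$, rounded up to a multiple of $1/n$. Validity is then the triangle inequality.

By Tychonoff's theorem, the families on all of $\alpha+1$ that are valid at $\sigma$ form a non-empty compact subset of $C^{\alpha+1}$. This set has a lexicographically least element $(c_\beta^\sigma)_{\beta\leq\alpha}$. Indeed, one minimizes the coordinates in turn, and compactness takes care of the limit stages.

We claim that each map $\sigma\mapsto c_\beta^\sigma$ is universally measurable. By compactness, $c_\beta^\sigma$ is the least $c\in C$ with the following property: for every finite $J\subseteq\alpha+1$ containing $\beta$, some family on $J$ valid at $\sigma$ takes the value $c$ at $\beta$, and the value $c_{\beta'}^\sigma$ at each $\beta'\in J$ below $\beta$. For fixed $J$ and $c$, this is a finite Boolean combination of Borel conditions on $\sigma$ and conditions on finitely many earlier $c_{\beta'}^\sigma$. There are fewer than $\cc$ sets $J$. The claim follows by transfinite induction and Theorem \ref{th:ms}.

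Fix a Borel linear order on $\Omega$. Given a labelled sample of size $n-1$ and a point $x$, arrange all $n$ points in a non-decreasing tuple $\bar\sigma$, and let $i$ be the first position occupied by $x$. Among the $\beta\leq\alpha$ for which $f_\beta$ agrees with the labelled sample, take the least one that minimizes $c_\beta^{\bar\sigma}(i)$. If there is no such $\beta$, take $\beta=0$. The value of ${\mathcal L}_\alpha$ at $x$ is $f_\beta(x)$.

The set on which a given index is selected is built from universally measurable sets by complements and by unions of fewer than $\cc$ members. This is so when $x$ varies and the labelled sample is fixed. It is also so when all $n$ points vary and are labelled by a fixed Borel map. As there are fewer than $\cc$ indices, Theorem \ref{th:ms} shows that the hypotheses are universally measurable and that (1) holds.

For (2), note that the sorted tuple $\bar\sigma$ is the same whichever point is left out. A point that occurs more than once is predicted correctly. Suppose a point occurs once, in position $i$ of $\bar\sigma$. The selected index $\beta'$ satisfies $c_{\beta'}^{\bar\sigma}(i)\leq c_\beta^{\bar\sigma}(i)$, so by validity the loss is at most $2c_\beta^{\bar\sigma}(i)$. Summing over $i$ gives (2).
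\end{IEEEproof}

We can now put the pieces together.

\subsection*{Proof of Theorem \ref{th:ma}}

Necessity is Lemma \ref{l:necessary}. Conversely, let $\tau_n(\F)\to0$. Given a labelled sample of size $N\geq6$, let $n$ be the largest integer with $n^2+n\leq N$. Split the first $n^2$ points into $n$ blocks of size $n$. For each block find the least index of a function agreeing with it, and let $\alpha$ be the largest of these $n$ indices. The rule $\mathcal L$ applies ${\mathcal L}_\alpha$ to the next $n-1$ labelled points. On shorter samples, and on samples not realized by $\F$, it returns $f_0$.

Fix a target $f\in\F$ and a measure $\mu$. For $\sigma\in\Omega^n$, let $a(\sigma)$ be the least $\beta$ with $f_\beta\vert\sigma=f\vert\sigma$. The function $a$ is symmetric and is bounded by the index of $f$, so it takes fewer than $\cc$ values. By Theorem \ref{th:ms}, its level sets are universally measurable. Together with Lemma \ref{l:segment}(1), this shows that the loss of $\mathcal L$ is universally measurable as a function of the sample and the test point jointly. In particular, the error (\ref{eq:error}) is measurable, by Fubini's theorem.

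The $n-1$ points passed to ${\mathcal L}_\alpha$, together with the test point, form one more block $\sigma$. The $n+1$ blocks are independent and identically distributed. The events that a specified block has a strictly larger value of $a$ than all the others are measurable, disjoint and equally likely. Hence
\[{\mathbb P}\bigl(a(\sigma)>\alpha\bigr)\leq\frac1{n+1}.\]

Now fix the first $n$ blocks, and with them $\alpha$. The set $G=\{\sigma\colon a(\sigma)\leq\alpha\}$ is invariant under permutations of coordinates. Therefore
\begin{align*}
&\int_G\ell\bigl({\mathcal L}_\alpha(f\vert\sigma_{-n})(x_n),f(x_n)\bigr)\,d\mu^{\otimes n}\\
&\quad=\int_G\frac1n\sum_{i=1}^n\ell\bigl({\mathcal L}_\alpha(f\vert\sigma_{-i})(x_i),f(x_i)\bigr)\,d\mu^{\otimes n}.
\end{align*}
On each $\sigma\in G$, the target coincides with $f_{a(\sigma)}$, and $a(\sigma)\leq\alpha$. By Lemma \ref{l:segment}(2), the last integrand is at most $2\tau_n(\F)+4/n$.

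The expected error of $\mathcal L$ is thus at most $2\tau_n(\F)+5/n$, uniformly in $f$ and $\mu$. By Markov's inequality, $\mathcal L$ is PAC. \hfill\IEEEQED

\subsection*{Proof of Theorem \ref{th:main}}

Take the class of Example \ref{ex:main}. Lemma \ref{l:loo} bounds its DS dimension and, together with Theorem \ref{th:ma}, gives (1). Theorem \ref{th:negative} gives (2) for the absolute loss. In each case the assertion for the other loss follows, because the zero-one loss dominates the absolute loss. \hfill\IEEEQED

\begin{remark}
If $\abs{\F}\leq\aleph_1$, the proof of Theorem \ref{th:ma} only uses countable unions. It then works in ZFC and produces Borel hypotheses. Thus all subclasses of our example of size at most $\aleph_1$ are learnable with a common sample complexity, even in a model where the whole class is not learnable.
\end{remark}

\begin{remark}
The rule obtained for our example is measurable for each target separately, but it cannot be jointly Borel in the labelled sample and the test point. If it were, the sets $B_\theta$ and $B'_\theta$ could be taken to be sections of Borel sets, and the ordinary Fubini theorem would replace Lemma \ref{l:fubini}. As in \cite{pestov}, learnability is understood here in the information-theoretic sense.
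\end{remark}

\section{Conclusion}

In binary classification, a mild regularity condition on the class makes set theory irrelevant to learnability. With real-valued labels this is no longer true. The dimension characterizations of multiclass learning and noise-free regression hold for all classes of Borel functions under Martin's Axiom, and fail for a $\sigma$-compact class of continuous functions under Freiling's axiom.

Our example is a union of two classes of DS dimension one, and the proof uses both of them. Is every admissible class of DS dimension one PAC learnable in ZFC? It also remains open whether the learnability of the class in Example \ref{ex:main} is equivalent to the failure of Freiling's axiom.

\end{document}
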